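# The Number of Newton Steps Decides What Graph-guided Bayesian Shrinkage Selects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EMSHS algorithm of Chang, Kundu and Long selects regression variables that lie on a known graph. Each EM iteration updates the log shrinkage parameters by $K$ diagonal Newton steps, and $K$ has been treated as a matter of running time. We show that it determines the selected model. We consider fixed smoothing hyperparameters, independent Gaussian predictors, exponentially growing dimension $p$, and any working graph of bounded degree. Away from ties, a variable is selected exactly when $Kh_j$ exceeds its logarithmic shortfall from the initial lasso threshold. Here $h_j$ is the probability that a killed random walk from vertex $j$ reaches a strong signal. When all signals are strong, the oracle property has a sharp threshold at $K=(\log\log p)/(2h^*)$, where $h^*$ is the largest $h_j$ over unimportant variables. With weak signals, too few steps give false negatives, too many give false positives, and an intermediate number gives exact recovery. If the M-step is solved exactly, a single wrong edge destroys selection consistency.

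**Keywords:** adaptive Bayesian shrinkage; early stopping; generalized EM algorithm; hitting probability; oracle property.

## 1. Introduction

In genomic regression the predictors far outnumber the subjects, and a pathway database often supplies a graph on them. Such a graph can reveal weak effects that sit near strong ones. It also contains edges between relevant and irrelevant genes, so a selection method has to limit how far evidence travels along it.

Chang, Kundu and Long (2016), henceforth CKL, address this with Laplace priors whose log shrinkage parameters are smoothed over the graph, with edge weights learned from the data. Related priors remain in use (Hu et al., 2026; Saha and Peterson, 2026). CKL fit their model by an EM algorithm, called EMSHS. Its M-step for the shrinkage parameters has no closed form, and for large $p$ they use Newton steps with a diagonal Hessian. They note that any improvement of the objective suffices, and suggest three to five steps to save EM iterations. We ask whether the number of steps changes the statistical answer.

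Existing theory suggests that it should not. Lange (1995) showed that a single Newton step is locally equivalent to an exact M-step, and Balakrishnan et al. (2017) obtained comparable guarantees for exact and first-order EM. Oracle results for iterated weighted lassos (Zou and Li, 2008; Fan et al., 2014) concern weights that are explicit functions of the coefficients. The theorems of CKL concern the posterior mode and let the edge weights tend to zero. Their condition (B4) also bounds the largest eigenvalue of $X'X/n$, which is at least $p/n$, so it excludes $p/n\to\infty$. We know of no result describing what the algorithm selects when $p\gg n$ and the smoothing hyperparameters are fixed, as they are in CKL's numerical work.

We identify the selected set and obtain a sharp threshold in the number of Newton steps. The set is described by a harmonic function on the graph. Such functions are familiar from label propagation (Zhu et al., 2003), as is regularization by early stopping (Yao et al., 2007). Here both arise inside the M-step, and their effect persists however long the outer iteration runs. Once selected, a variable becomes essentially unpenalized, as in the support detection scheme of Wang and Yin (2010). Our proofs use the primal–dual witness argument of Wainwright (2009a).

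Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Methodology

### 2.1 Model Specification

Let $y=X\beta+\epsilon$ with $\epsilon\sim\mathcal N(0,\sigma^2I_n)$, and let $\mathcal G$ be a graph on $\{1,\dots,p\}$ with edge set $E$. In the model of CKL, $\beta_j$ is Laplace with rate $e^{\alpha_j}/\sigma$, $\sigma^2\sim\mathcal{IG}(a_\sigma,b_\sigma)$, and $\alpha\sim\mathcal N(\mu\mathbf 1,\nu\Omega^{-1})$. The matrix $\Omega$ is the identity plus the graph Laplacian with edge weights $\omega_{jk}$. The weights have prior density proportional to $|\Omega|^{-1/2}\prod_E\omega_{jk}^{a_\omega-1}e^{-b_\omega\omega_{jk}}$.

Put $c_3=n+p+2a_\sigma+2$ and rescale by
$$
r=\frac{y-X\beta}{\sqrt n},\quad s=\sigma\sqrt{\frac{c_3}{n}},\quad u=(\mu+\nu)\mathbf 1-\alpha,\quad \tau=\frac{e^\mu}{\sqrt{nc_3}},\quad \bar b=\frac{2b_\sigma}{n}.
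$$
Define the thresholds $\theta_j=\tau s e^{\nu-u_j}$ and the penalty $P=\sum_j\theta_j|\beta_j|$. With $\omega$ integrated out, the negative log posterior is, up to a constant,
$$
F(\beta,s,u)=c_3\Big\{\log s+\frac{\|r\|^2+\bar b+2P}{2s^2}\Big\}+R(u),
$$
where
$$
R(u)=\frac{\|u\|^2}{2\nu}+a_\omega\sum_E\log\Big\{1+\frac{(u_j-u_k)^2}{2\nu b_\omega}\Big\}.
$$

### 2.2 EM Algorithm

The initial values of CKL are $\beta^0=0$, $s_0^2=\|y\|^2/n+\bar b$ and $u^0=\nu\mathbf 1$. Iteration $t\ge1$ has four parts.

- **E-step.** On each edge set $\omega_{jk}=2\nu a_\omega/\{2\nu b_\omega+(u_j^{t-1}-u_k^{t-1})^2\}$.

- **M-step for $\beta$.** Let $\beta^t$ minimize $\frac12\|r\|^2+\sum_j\theta_j^{t-1}|\beta_j|$. If there are several minimizers, take one with at most $n$ nonzero entries.

- **M-step for $\sigma$.** Minimize $F$ over $s$. With $P_t^-$ the penalty at $(\beta^t,s_t,u^{t-1})$, this gives
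$$
s_t^2=\|r_t\|^2+\bar b+P_t^-. \tag{1}
$$

- **M-step for $\alpha$.** Obtain $u^t$ from $u^{t-1}$ by $K\ge1$ diagonal Newton steps on
$$
Q(u)=\tfrac12u'\Omega u+\sum_jw_j,\qquad w_j=\nu c_3\tau e^{\nu-u_j}|\beta_j^t|/s_t .
$$

The Newton direction is $v_j=\{w_j-(\Omega u)_j\}/(\Omega_{jj}+w_j)$. A step of unit length therefore moves $u_j$ to
$$
\tilde u_j=\frac{\sum_{k\sim j}\omega_{jk}u_k+w_j(u_j+1)}{1+\sum_{k\sim j}\omega_{jk}+w_j}. \tag{2}
$$
The length $\varsigma$ is found by backtracking from $1$ until $Q$ falls by at least $c_A\varsigma\sum_j(\Omega_{jj}+w_j)v_j^2$.

Write $\bar\omega=a_\omega/b_\omega$, and let $L\ge1$ bound the degrees of $\mathcal G$. We take $0<c_A\le1/\{4(1+L\bar\omega)\}$; the customary value is $10^{-4}$ (Nocedal and Wright, 2006). We write $K=\infty$ for exact minimization of $Q$. No part of an iteration increases $F$, because $Q/\nu$ is the usual EM majorizer up to a constant. The support of $\beta^t$ is denoted by $\widehat S_t$.

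### 2.3 Role of the Number of Newton Steps

Consider the random walk that moves from $j$ to each neighbor with probability $\bar\omega/(1+\bar\omega\deg j)$ and is otherwise killed. For a set $A$ of vertices, let $h_j$ be the probability that the walk from $j$ reaches $A$. Thus
$$
h_j=1\quad(j\in A),\qquad h_j=\frac{\bar\omega\sum_{k\sim j}h_k}{1+\bar\omega\deg j}\quad(j\notin A). \tag{3}
$$

The following informal picture guides the proofs. Suppose the first lasso selects $A$. On $A$ the numbers $w_j$ are nearly of order $p$, so (2) raises $u_j$ by one per step. Off $A$, (2) applies the transition matrix of the walk. After $K$ steps $u_j\approx Kh_j$, and the second lasso uses thresholds lowered by the factor $e^{-Kh_j}$. The next E-step weakens the edges across which $u$ differs greatly, so the thresholds of unselected variables recover. Those of selected variables keep falling, and these variables never leave.

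## 3. Theoretical Properties

The columns of $X$ are independent standard Gaussian vectors rescaled to length $\sqrt n$. The response is $y=X\beta_0+\epsilon$, with $\epsilon\sim\mathcal N(0,\sigma_0^2I_n)$ independent of $X$. Let $S$ be the support of $\beta_0$, and let $q=|S|$. The constants $\sigma_0,\nu,a_\omega,b_\omega,a_\sigma,b_\sigma,L$ are positive and fixed. The quantities $p,\beta_0,\mathcal G,\mu,K$ are nonrandom and may depend on $n$. Put
$$
\rho=\sqrt{1-p^{-2/n}},\qquad \ell=\tfrac12\log\log p,\qquad s_*^2=\sigma_0^2+\|\beta_0\|^2 .
$$
Fix $\delta\in(0,1/2)$ and assume the following as $n\to\infty$.

- **(C1)** $n^U\le\log p=O(n)$ for some $U>0$.
- **(C2)** $\|\beta_0\|=O(1)$ and $q\le(\log p)^{\delta/100}$.
- **(C3)** $\mu$ is chosen so that $(1+\delta)\rho\le\tau=O(\rho)$.
- **(C4)** The set $A=\{j:|\beta_{0j}|\ge(1+\delta)\tau s_*\}$ is nonempty, and $|\beta_{0j}|\le(1-\delta)\tau s_*$ for $j\notin A$.

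The quantity $\rho\asymp\sqrt{(\log p)/n}$ is the size of the largest spurious correlation, so (C3) is the usual lasso calibration. It can be met knowing only $n$ and $p$. We call the variables in $A$ *strong*, and define $h$ by (3) with this $A$. The *shortfall* of any other variable is
$$
d_j=\log(\tau s_*/b_j),\qquad b_j=\max(|\beta_{0j}|,n^{-1/2}).
$$
For an unimportant variable, $d_j=\ell+O(1)$.

### 3.1 The Selected Set

Define
$$
H=A\cup\{j\notin A:\ Kh_j>d_j\}.
$$
Let $f=a_\omega\sqrt{\nu/(2b_\omega)}$ and $C_0=1+\nu+Lf+L\bar\omega(1+Lf)$. Two further conditions exclude ties. They are assumed only in Theorem 1.

- **(C5)** $K=O(\ell)$, and $|Kh_j-d_j|\ge\delta\ell$ for all $j\notin A$.
- **(C6)** Either $2C_0K\le\min_{k\notin H}d_k$, or $|h_j-h_k|$ is bounded away from zero over the edges with $j\in H$ and $k\notin H$.

**Theorem 1.** *Assume (C1)–(C6). There is $t_0=O(1+\ell/K)$ such that, with probability tending to one,*

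*(a) $\widehat S_1=A$, and $\widehat S_t=H$ for every $t\ge2$;*

*(b) for every $t>t_0$, $\beta^t$ is within Euclidean distance $1/n$ of the least squares estimator on $H$.*

**Remark 1.** If $S=A$ and $K\sim c\ell$, then (C5) implies (C6), and $H$ is the level set $\{j:h_j>1/c\}$. As $c$ increases, these sets grow from $S$ toward the union of the connected components that meet $S$. They depend on the smoothing hyperparameters only through $a_\omega/b_\omega$.

### 3.2 Oracle Property

We say that the algorithm has the *oracle property* if the conclusions of Theorem 1 hold with $H=S$. Since the least squares estimator on $S$ is Gaussian given $X$, this includes asymptotic normality with the oracle variance.

**Theorem 2.** *Assume (C1)–(C4) with $S=A$, and suppose that some edge joins $S$ to its complement. Put*
$$
h^*=\max_{k\notin S}h_k,\qquad K^*=\frac{\log\log p}{2h^*}.
$$

*(a) If $1\le K\le(1-2\delta)K^*$, the algorithm has the oracle property.*

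*(b) If $(1+2\delta)K^*\le K\le\infty$, then, with probability tending to one, $\widehat S_t$ contains an unimportant variable for every $t\ge2$.*

With weak signals, $K$ can also be too small. Let $h_0=\bar\omega/(1+L\bar\omega)$.

**Theorem 3.** *Fix an integer $D\ge1$ and put $\gamma=h_0^D/(12C_0)$. Assume (C1)–(C4) with $\delta\le\gamma$. Suppose that every $j\in S\setminus A$ is within graph distance $D$ of $A$ and satisfies*
$$
\rho(\log p)^{-\gamma}\le|\beta_{0j}|\le\rho(\log p)^{-\delta}.
$$

*(a) If $K=o(\ell)$, then, with probability tending to one, $\widehat S_t=A$ for every $t\ge1$.*

*(b) If $K=\lfloor\ell/(3C_0)\rfloor$, the algorithm has the oracle property.*

*(c) If some edge joins $S$ to its complement, there is a constant $M$ such that the conclusion of Theorem 2(b) holds whenever $M\ell\le K\le\infty$.*

**Remark 2.** The choice of $K$ in (b) involves no unknown parameter, and it tolerates any wrong edges consistent with the degree bound. The weak coefficients it recovers are smaller than $\rho$ by a power of $n$. Without the graph, no method can reliably locate coefficients of size $o(\rho)$ (Wainwright, 2009b).

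### 3.3 Comparison with the Posterior Mode

Tying the prior scale of $\beta$ to $\sigma$ is known to cause underestimation of the variance when $p$ is large (Moran et al., 2019). In the present setting, it makes the global mode nearly interpolate the data.

**Proposition 1.** *Assume (C1)–(C3) and fix $c<1/3$. With probability tending to one, every global minimizer of $F$ has $\|r\|^2\le p^{-1+o(1)}$ and selects more than $cn$ unimportant variables.*

Thus none of the fits in Theorem 1 is the maximum a posteriori estimator. The oracle property belongs to the truncated algorithm.

## 4. Discussion

The number of Newton steps is a statistical tuning parameter of EMSHS, and it should be reported and chosen along with $\mu$. The learned edge weights do protect against wrong edges, but they respond one iteration late. Truncating the M-step limits how far the thresholds fall in the meantime.

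Although $\log\log p$ grows slowly, (2) suggests that the effect is large at small $K$. Take CKL's values $\bar\omega=4$ and $\nu=1.2$, and an unimportant variable whose only neighbor is strong. In the limit of large $w_j$, the first M-step for $\alpha$ multiplies its threshold by $\exp\{0.24-0.8(K-1)\}$. This is about $1.3$, $0.26$ and $0.05$ for $K=1,3,5$. The calculation is only an illustration, and we have not run simulations.

Our results assume independent predictors, bounded degrees, slowly growing $q$, and the gap in (C4). We also do not identify the selected set when (C5) or (C6) fails. In particular, an edge whose endpoints have equal hitting probabilities can survive the second E-step and lower the thresholds a second time. Describing these later rounds, and allowing correlated designs, remain open.

## Appendix

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. The symbol $\Lambda$ denotes a quantity bounded by a fixed power of $\log p$. By (C1) and (C3), $\log n\asymp\ell$ and $\tau\sqrt n\asymp e^\ell$. In particular $n$ and $e^{O(\ell)}$ are of size $\Lambda$.

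Let $\kappa=L\bar\omega/(1+L\bar\omega)<1$, $\bar x_j=x_j/\sqrt n$ and $\bar y=y/\sqrt n$. Write $r_B$ for the rescaled least squares residual on a set $B$, and $F_t,P_t,\theta^t$ for values at the end of iteration $t$.

Put $F^\circ=F-R(u)$ and $\Phi(x)=\frac{c_3}{2}\{\log(x+\bar b)+1\}$. Minimizing $\log s+(\|r\|^2+\bar b)/(2s^2)$ over $s$ gives
$$
F\ge F^\circ\ge\Phi(\|r\|^2)+c_3P/s^2. \tag{4}
$$
We also use $\sum_jw_j=\nu c_3P/s^2$ and $R(u)\le C\|u\|^2$.

### Preliminary Lemmas

**Lemma 1.** *For finite $K$ the following hold at every Newton step.*

*(a) $u\ge0$, and $\|u\|_\infty\le\nu+i$ after $i$ Newton steps in total.*

*(b) No coordinate exceeds its value at the start of the current M-step by more than $K(1+Lf)$.*

*(c) If every variable selected so far lies in $B$, then $u_k\le\max\{\nu,\,C_0K\kappa^{\operatorname{dist}(k,B)-1}\}$ for $k\notin B$.*

*Proof.* Each update is a convex combination of $u$ and $\tilde u$, so it suffices to bound (2). Part (a) is immediate.

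Let $\hat u$ be the value at the start of the current M-step. The E-step gives $\omega_{jk}\le\bar\omega$ and $\omega_{jk}|\hat u_j-\hat u_k|\le f$. If $u\le\hat u+g\mathbf 1$ with $g\ge0$, then $\omega_{jk}u_k\le\omega_{jk}(\hat u_j+g)+f$. Hence $\tilde u_j\le\hat u_j+g+1+Lf$, which proves (b).

For (c), use induction on the steps, noting that $w_k=0$. If $\operatorname{dist}(k,B)\ge2$, then $\tilde u_k\le\kappa\max_{j\sim k}u_j$ preserves the bound. If $\operatorname{dist}(k,B)=1$, neighbors outside $B$ have $u_j\le C_0K$. Neighbors in $B$ satisfy, by (b),
$$
\omega_{jk}u_j\le\omega_{jk}\hat u_k+f+\bar\omega K(1+Lf),
$$
where $\hat u_k\le C_0K$. So the numerator of (2) is at most $C_0K(1+\sum_j\omega_{jk})$. ∎

Let $N$ be the set of vertices within distance $\sqrt\ell$ of $S$, and put $m=(\log p)^{\delta/80}$. Then
$$
|N|\le q(L+1)^{\sqrt\ell}=o(m),\qquad m^{40}=e^{\delta\ell}\le\sqrt n .
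$$
Let $z$ be the least squares coefficient vector on $N$, and let $\Sigma=X_N'X_N/n$.

**Lemma 2.** *With probability tending to one:*

*(a) $\|\Sigma-I\|\le m/\sqrt n$, $\ \|z-\beta_{0N}\|\le m/\sqrt n$, and $\min_{j\in N}|z_j|\ge1/(m\sqrt n)$;*

*(b) $\|r_N\|=\sigma_0+o(1)$ and $s_0=s_*+o(1)$;*

*(c) $|\bar x_k'r|\le(1+\delta/2)\rho\|r\|$ for all $k\notin N$ and all $r\in\operatorname{span}(X_N,y)$.*

*Proof.* The expected squared Frobenius norm of $\Sigma-I$ is at most $|N|^2/n$. Given $X$, we have $z\sim\mathcal N(\beta_{0N},\sigma_0^2\Sigma^{-1}/n)$. Markov's inequality gives the first two claims of (a). Each $z_j$ has conditional density at most $C\sqrt n$, so the third fails with probability $O(|N|/m)$.

Part (b) follows from $n\|r_N\|^2/\sigma_0^2\sim\chi^2_{n-|N|}$ and $s_0^2=\|r_N\|^2+z'\Sigma z+\bar b$.

For a fixed unit vector $a$, the variable $(\bar x_k'a)^2$ is $\mathrm{Beta}(\frac12,\frac{n-1}2)$, which is stochastically smaller than $\mathrm{Beta}(1,\frac{n-1}2)$. Thus, for $\lambda=1+\delta/4$,
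$$
\Pr(|\bar x_k'a|>\lambda\rho)\le(1-\lambda^2\rho^2)_+^{(n-1)/2}\le p^{-\lambda^2(n-1)/n}.
$$
The span in (c) is independent of the columns outside $N$. Its unit sphere has an $\eta$-net with at most $(3/\eta)^m=p^{o(1)}$ points. A union bound gives (c) with constant $\lambda/(1-\eta)$, which is at most $1+\delta/2$ for small fixed $\eta$. ∎

Except in the proof of Proposition 1, we now work on this event. Part (a) implies
$$
b_j/(2m^2)\le|z_j|\le2mb_j\qquad(j\in N\setminus A). \tag{5}
$$
For the lower bound, treat $|\beta_{0j}|\ge2m/\sqrt n$ and its negation separately. Moreover $s_t=O(1)$ for all $t$, because $c_3\log s_t\le F_t\le F_0=O(c_3)$. Whenever $\widehat S_t\subset N$, we also have $s_t\ge\|r_N\|\ge c$.

**Lemma 3.** *Suppose that $\widehat S_t\subset N$, that $u_k^t\le\nu$ for $k\notin N$, and that*
$$
\|r_t\|^2+2P_t\le s_t^2+o(1). \tag{6}
$$
*Put $\zeta_j=\min(\theta_j^t,|z_j|)$ for $j\in N$. Then $\widehat S_{t+1}\subset N$, and $\beta_j^{t+1}$ is obtained by soft thresholding $z_j+e_j$ at level $\theta_j^t$, where*
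$$
\|\beta_N^{t+1}-z\|\le\frac{\|\zeta\|}{1-m/\sqrt n},\qquad \|e\|\le\frac{2m\|\zeta\|}{\sqrt n}=O\Big(\frac m{\sqrt n}\Big).
$$

*Proof.* Let $\beta$ solve the weighted lasso restricted to $N$, with residual $r$. Comparison with $\beta^t$ and (6) give $\|r\|\le(1+o(1))s_t$. By Lemma 2(c) and (C3), $|\bar x_k'r|<\tau s_t\le\theta_k^t$ for $k\notin N$. Since $X_N$ has full rank, $\beta$ is the unique solution of the full problem.

Its optimality conditions are the stated thresholding rule with $e=(\Sigma-I)(z-\beta_N)$. Soft thresholding is 1-Lipschitz, so $\|z-\beta_N\|\le\|\zeta\|+\|e\|$. Both bounds follow from Lemma 2(a) and $\|\zeta\|\le\|z\|=O(1)$. ∎

At $t=0$ the hypotheses hold and all thresholds equal $\tau s_0$. As $m/\sqrt n=o(\tau)$, (C4) gives
$$
\widehat S_1=A,\qquad |\beta_j^1|\ge c\tau\quad(j\in A). \tag{7}
$$

**Lemma 4.** *Fix any constant $M$. The following hold during the first $M\ell$ Newton steps of the run, counted across iterations.*

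*(a) Every step has unit length, and $s\le e^{1/2}s_0$.*

*(b) Each step replaces $\sum_jw_j$ by at most $e^{-1}\sum_jw_j+\Lambda$. It raises $u_j$ by $1+O(p^{-1/2})$ whenever $|\beta_j|\ge1/n$.*

*(c) After $i$ steps, $\|u\|^2\le\nu^2p\kappa^{2i}+\Lambda$.*

*Proof.* By Lemma 1(a), $\|u\|_\infty=O(\ell)$. Therefore
$$
1-v_j=\frac{\Omega_{jj}+(\Omega u)_j}{\Omega_{jj}+w_j}=O\Big(\frac{\ell}{1+w_j}\Big),\qquad w_je^{-v_j}=\frac{w_j}{e}+O(\Lambda).
$$
At most $n$ of the $w_j$ are nonzero, and $|\beta_j|\ge1/\Lambda$ implies $w_j\ge p/\Lambda$. This proves (b) for unit steps. It also shows that a unit step increases $F^\circ$ by at most $\Lambda$.

We prove (a) by induction. For $j\in A$ we have $|\bar x_j'\bar y|=|(\Sigma z)_j|\ge(1+\delta/2)\tau s_0$. Optimizing that coordinate alone shows that the first lasso lowers $F^\circ$ by at least $cc_3\tau^2$. The M-steps for $\beta$ and $\sigma$ never increase $F^\circ$. So, if all earlier Newton steps had unit length,
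$$
F^\circ\le\Phi(\|\bar y\|^2)-cc_3\tau^2 .
$$
Since $F^\circ\ge c_3\log s$, this gives $s\le e^{1/2}s_0$. By (4) it also gives $\|\beta\|_1\ge\|\bar y\|-\|r\|\ge c\tau^2$. Hence some $w_j$ is at least $p/\Lambda$, and
$$
W:=\sum_j(1+w_j)v_j^2\ge p/\Lambda .
$$

The change in $Q$ under a unit step is
$$
Q(u+v)-Q(u)=-\sum_j(\Omega_{jj}+w_j)v_j^2+\tfrac12v'\Omega v+\sum_jw_j(e^{-v_j}-1+v_j).
$$
Here $\frac12v'\Omega v\le\sum_j(\Omega_{jj}-\frac12)v_j^2$. A term of the last sum is at most $w_jv_j^2/2$ if $v_j\ge0$. If $v_j<0$, then $w_j$ and $|v_j|$ are $O(\ell)$, and the term is at most $\Lambda$. The total is therefore at most $-W/2+\Lambda\le-W/4$. Since $\sum_j(\Omega_{jj}+w_j)v_j^2\le(1+L\bar\omega)W$, the unit step is accepted.

For (c), at most $in(L+1)^i\le\Lambda$ vertices lie within distance $i$ of a variable selected so far, and they have $u_k=O(\ell)$. Iterating (2) gives $u_k\le\nu\kappa^i$ at all other vertices. ∎

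If iteration $t\ge1$ ends within the range of Lemma 4, then
$$
P_t\le e^{-K}P_t^-+\Lambda/p. \tag{8}
$$
Since $2e^{-K}<1$, (1) and (8) imply (6) for such $t$.

**Lemma 5.** *If $K=O(\ell)$, then $u_j^1=\nu+K+o(1)$ on $A$, and $\max_j|u_j^1-Kh_j|=O(1)$.*

*Proof.* All edge weights in the first iteration equal $\bar\omega$. By (7) and Lemma 4, $u_j=\nu+i+o(1)$ on $A$ after $i$ steps. Off $A$, each step applies the transition matrix of the killed walk.

Let $T$ be the hitting time of $A$, with $T=\infty$ if the walk is killed first. Iterating gives $u_k^1=\mathbb E_k(K-T)_++O(1)$. Finally,
$$
0\le Kh_k-\mathbb E_k(K-T)_+\le\mathbb E_k(T;\,T<\infty)\le\sum_ii\kappa^i<\infty. \qquad ∎
$$

### Proof of Theorem 1

For $j\in H\setminus A$, (C5) gives $\delta\ell\le Kh_j\le K\kappa^{\operatorname{dist}(j,A)}$. Thus $H$ lies within bounded distance of $A$, and $H\subset N$.

Choose a constant $J\ge4$ with $(J-2)\log n\ge K+\nu$. Put $t_0=\lceil M\ell/K\rceil+2$, where $M$ is a large constant depending on $J$. Since $t_0K=O(\ell)$, Lemma 4 covers iterations $1,\dots,t_0$.

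We prove (a) by induction, together with the claim that all nonzero coefficients are at least $1/n$ in modulus. The case $t=1$ is (7). Assume both claims up to iteration $t$.

**Step 1: thresholds on $H$.** We show that (6) holds, and that
$$
u_j^t\ge u_j^1\quad(j\in H),\qquad \theta_j^t\le\tau s_0\quad(j\in A). \tag{9}
$$
Suppose $t\le t_0$. Then (6) follows from (8). By Lemma 4(b), each iteration after the first raises $u_j$ by $K+o(1)$ on $H$. On $A$, Lemmas 4(a) and 5 give $\theta_j^t\le\tau s_0e^{1/2-K+o(1)}\le\tau s_0$.

Suppose $t\ge t_0$. By Lemma 4(b), $u_j^{t_0-1}\ge M\ell-1$ on $H$. The lasso optimality conditions give
$$
\|r_{t_0}\|^2-\|r_H\|^2\le2\|\theta_H^{t_0-1}\|^2 .
$$
The value $F_{t_0}$ is at most $F(\beta^{t_0},s,u^{t_0-1})$ with $s^2=\|r_{t_0}\|^2+\bar b$. Using Lemma 4(c), we obtain, for $M$ large enough,
$$
F_{t_0}\le\Phi(\|r_H\|^2)+Cc_3\big(me^{-M\ell}+\kappa^{2M\ell}\big)+\Lambda\le\Phi(\|r_H\|^2)+c_3n^{-J}.
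$$
Now $F_t\le F_{t_0}$ and $\|r_t\|\ge\|r_H\|$, so (4) gives $P_t\le Cn^{-J}$. This proves (6). Since $|\beta_j^t|\ge1/n$ on $H$, it also gives
$$
\theta_j^t\le Cn^{1-J}\qquad(j\in H,\ t\ge t_0). \tag{10}
$$
Hence $u_j^t\ge(J-2)\log n\ge u_j^1$, and (9) follows.

**Step 2: thresholds off $H$.** Lemma 1(c) with $B=H$ gives $u_k^t\le\nu$ for $k\notin N$. We claim also that
$$
u_k^t\le d_k-\delta\ell/2\qquad(k\notin H). \tag{11}
$$
By (C5), $d_k\ge\delta\ell$ for these $k$. Under the first alternative of (C6), Lemma 1(c) gives $u_k^t\le C_0K\le d_k/2$, which proves (11).

Otherwise $K\asymp\ell$ and the second alternative holds. For $t=1$, (11) follows from Lemma 5 and (C5). For later iterations, let $V=\max_{k\notin H}u_k$. Let $\psi$ be the largest value of $\omega_{jk}u_j$ over edges with $j\in H$ and $k\notin H$, or zero if there are none. By (2),
$$
\max_{k\notin H}\tilde u_k\le\kappa V+L\psi .
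$$

In iteration 2 these edges have $|u_j^1-u_k^1|\ge cK$ by Lemma 5. So $\omega_{jk}\le C/K^2$ and $\psi=O(1/\ell)$. After $K$ unit steps, $V\le\kappa^K(K+\nu)+O(1/\ell)\le1$.

Suppose a later iteration starts from $\hat u$ with $V\le1$. By (9) at the preceding iteration, Lemma 5 and (C5), $\hat u_j\ge c\ell$ on $H$. Lemma 1(b) then gives, throughout that iteration,
$$
\psi\le\max_{j\in H}\frac{C(\hat u_j+CK)}{\hat u_j^2}=O(1/\ell).
$$
Thus $V\le1$ persists for any step lengths, which proves (11).

**Step 3: the next lasso.** Lemma 3 now applies. For $k\in N\setminus H$, (11) and (5) give
$$
\theta_k^t\ge cm^{20}b_k>|z_k+e_k|,
$$
so $\beta_k^{t+1}=0$. For $j\in A$, (9) and (C4) give $|\beta_j^{t+1}|\ge c\tau$.

If $H\ne A$, then $K\ge\delta\ell$. By (9), Lemma 5 and (C5), $\theta_j^t\le Cm^{-40}b_j$ on $H\setminus A$, and $\theta_j^t\le Cm^{-40}$ on all of $H$. On $N\setminus H$, (5) and $d_k\ge\delta\ell$ give $|z_k|\le Cm^{-39}$. Hence $\|\zeta\|\le m^{-38}$ and $\|e\|\le2m^{-37}/\sqrt n$. By (5) and Lemma 2(a), $|\beta_j^{t+1}|\ge|z_j|/2\ge1/n$ on $H\setminus A$. This completes the induction and proves (a).

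For $t>t_0$, the optimality conditions on $H$ bound the distance in (b) by $2\|\theta_H^{t-1}\|$. By (10) this is at most $1/n$. ∎

### Proof of Theorem 3

In (a), $d_j\ge2\delta\ell-O(1)$ for all $j\notin A$, and $K=o(\ell)$. So $H=A$, and (C5) and the first alternative of (C6) hold.

In (b), each $j\in S\setminus A$ has $h_j\ge h_0^D$. Thus $Kh_j\ge4\gamma\ell-1$, while $d_j\le2\gamma\ell+O(1)$. Each $k\notin S$ has $d_k=\ell+O(1)$ and $Kh_k\le\ell/3$. So $H=S$, and again (C5) and the first alternative of (C6) hold. Theorem 1 gives both parts.

Part (c) is Lemma 6 below, which rests on two observations. First, by (4) and the monotonicity of $F$,
$$
F_{t_1}<\Phi(\|r_S\|^2)\quad\Longrightarrow\quad\widehat S_t\not\subset S\ \text{ for all }t\ge t_1. \tag{12}
$$
Second, any $\beta$ supported in $N$ has $\|r\|^2=\|r_N\|^2+(z-\beta_N)'\Sigma(z-\beta_N)$. Since $\|z_{N\setminus S}\|\le m/\sqrt n$, it follows that
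$$
\|r_B\|^2=\|r_N\|^2+\|z_{N\setminus B}\|^2+O(m^3n^{-3/2})\qquad(S\subset B\subset N). \tag{13}
$$
The error term is $o\{1/(m^2n)\}$, whereas $z_k^2\ge1/(m^2n)$ for every $k\in N$.

**Lemma 6.** *Assume (C1)–(C4). Suppose that $S$ lies within a fixed distance $D\ge0$ of $A$, and that some edge leaves $S$. There is a constant $M$ such that $\widehat S_t\not\subset S$ for all $t\ge2$ whenever $M\ell\le K\le\infty$.*

*Proof.* Let $k\notin S$ be adjacent to $S$, and put $S'=S\cup\{k\}$. Choose $J$ with $h_0^{D+1}(J-1)\ge4$.

By (1), $\sum_jw_j\le\nu c_3$ at the start of the first M-step for $\alpha$. By Lemma 4, there is $i=O(\ell)$ such that $Q\le c_3n^{-J}$ after $i$ steps. Choose $M$ with $M\ell\ge i+D+1$. The bound on $Q$ holds after every later step of this M-step, and also at the exact minimizer. By (7), $w_j\ge c_3e^{-u_j}/n$ on $A$. So $u_j\ge(J-1)\log n$ on $A$ at all these points.

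For $j\notin A$, (2) gives $\tilde u_j\ge h_0u_l$ for every neighbor $l$. Steps $i+1,\dots,i+D+1$ have unit length, and later updates are convex combinations of $u$ and $\tilde u$. Induction on the distance from $A$ yields
$$
u_j^1\ge h_0^{\operatorname{dist}(j,A)}(J-1)\log n\ge4\log n\qquad(j\in S').
$$
The exact minimizer obeys the same bound, since it satisfies $u=\tilde u$ and $u=\Omega^{-1}w\ge0$. In either case $\theta_j^1\le Cn^{-4}$ on $S'$, and $R(u^1)\le CQ(u^1)\le Cc_3n^{-4}$.

Let $Y=\|r_2\|^2+2\sum_j\theta_j^1|\beta_j^2|$. Comparing $\beta^2$ with least squares on $S'$ and using (13),
$$
Y\le\|r_{S'}\|^2+O(n^{-3})\le\|r_S\|^2-\frac1{2m^2n}.
$$
Take $s^2=Y+\bar b$. Then $s\le s_1$, because $\|r_1\|\ge\|r_S\|$. Therefore
$$
F_2\le F(\beta^2,s,u^1)\le\Phi(Y)+R(u^1)<\Phi(\|r_S\|^2),
$$
and (12) applies. ∎

### Proof of Theorem 2

We have $h_0\le h^*\le\kappa$, so $K^*\asymp\ell$. In (a), $d_k-Kh_k\ge2\delta\ell-O(1)$ for all $k\notin S$. Also $h_j-h_k\ge1-\kappa$ on every edge leaving $S$. Theorem 1 applies with $H=S$.

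For (b), Lemma 6 with $D=0$ lets us assume $K=O(\ell)$. Choose $k\notin S$ with $h_k=h^*$, and put $S'=S\cup\{k\}$. By (3), $k$ is adjacent to $S$. Lemma 5 gives $u_j^1\ge(1+\delta)\ell$ on $S'$. Let $t_1$ be a large fixed integer, so that Lemma 4 covers the first $t_1$ iterations.

We claim that for $2\le t\le t_1$ the set $\widehat S_t$ lies within bounded distance of $S$, and that $|\beta_j^t|\ge1/n$ on $S'$. Argue by induction, starting from (7). Lemma 1(c) and (8) verify the hypotheses of Lemma 3 at time $t-1$. By Lemma 4(b), $u_j^{t-1}\ge u_j^1$ on $S'$, so $\theta_j^{t-1}\le Cm^{-40}/\sqrt n$ there. Thus
$$
\|\zeta\|^2\le\|z_{N\setminus S'}\|^2+O(m^{-79}/n),\qquad \|e\|\le4m^2/n. \tag{14}
$$
By Lemma 2(a), $|\beta_j^t|\ge|z_j|/2\ge1/n$ on $S'$.

An unimportant variable $l$ can be selected only if $\theta_l^{t-1}\le2m/\sqrt n$, which forces $u_l^{t-1}\ge\ell/2$. By Lemma 1(c), it then lies within bounded distance of the variables selected earlier. As $t_1$ is fixed, the claim follows.

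Lemma 3, (13) and (14) now give
$$
\|r_{t_1}\|^2\le\|r_N\|^2+\{1+O(m/\sqrt n)\}\|\zeta\|^2\le\|r_S\|^2-\frac1{2m^2n}. \tag{15}
$$
Since $K\ge\ell$, Lemma 4 lets us choose $t_1$ so large that $R(u^{t_1})\le c_3n^{-2}$ and $S$ contributes at most $1/n$ to $P_{t_1}^-$. Each unimportant variable $l\in N$ contributes at most $C(z_l+e_l)^2$. Hence $P_{t_1}^-\le Cm^2/n$, and (8) gives $P_{t_1}\le Cm^{-38}/n$.

By (1) and a Taylor expansion in $s^2$ about $\|r_{t_1}\|^2+\bar b$,
$$
F_{t_1}\le\Phi(\|r_{t_1}\|^2)+Cc_3\big\{(P_{t_1}^-)^2+P_{t_1}+n^{-2}\big\}=\Phi(\|r_{t_1}\|^2)+o\Big(\frac{c_3}{m^2n}\Big).
$$
By (15), this is less than $\Phi(\|r_S\|^2)$. The claim covers $2\le t\le t_1$, and (12) covers all later iterations. ∎

### Proof of Proposition 1

Interpolate $\bar y$ by the first $n$ rescaled columns. The distance from any one of them to the span of the others is below $n^{-2}$ with probability $O(n^{-3/2})$. So, with probability tending to one, the interpolating coefficients are $O(n^2)$.

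Take $s^2=\bar b$, with $u_j=2\log p$ on these columns and $u_j=0$ elsewhere. Then $F\le\Phi(0)+\Lambda$. By (4), every global minimizer has $\|r\|^2\le\Lambda/p$.

Let $B$ be a set of $\lfloor cn\rfloor$ unimportant variables. Then $n\|r_{S\cup B}\|^2/\sigma_0^2$ is chi-squared with at least $2n/3$ degrees of freedom. Since $\Pr(\chi_d^2\le x)\le x^{d/2}$, the probability that some such $B$ has $\|r_{S\cup B}\|^2\le\Lambda/p$ is at most $p^{cn}(\Lambda/p)^{n/3}$. This tends to zero because $c<1/3$. ∎
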